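# Arbitrarily Many Announcement Bands in Dividend Payment Problems with a Small Fixed Cost and Random Implementation Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how far the threshold solution of Bayraktar and Egami for the delayed dividend problem extends when the length of the delay is random. The cash reserve is a diffusion with affine drift that satisfies a discounting condition and mild regularity conditions, and whose frictionless dividend barrier $x^*$ is positive. Brownian motion with positive drift is an example. Take any disjoint union of a closed half-line and finitely many nondegenerate compact intervals, with all endpoints in $(0,x^*)$. For every sufficiently small fixed cost, we construct a delay law whose optimal announcement region is exactly this set. If $\varepsilon$ is small and the cost is at most a small multiple of $\varepsilon$, the delay density can be taken within relative distance $\varepsilon$ of an exponential density. Every strategy with fewer bands then loses at least a constant times $\varepsilon$, and this order is sharp. In the other direction, suppose that the delay has a bounded nonincreasing hazard rate. Then for every positive fixed cost, a threshold strategy is optimal among all strategies whenever the initial reserve does not exceed its threshold.

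## 1. Introduction

In this paper we study a firm that must announce a dividend and wait for approval before paying it. Each payment carries a fixed cost, the amount is chosen when approval arrives, and the firm may be ruined while it waits. Bayraktar and Egami [5] treat this problem for a constant waiting time and four diffusion models. They optimize over threshold strategies, which announce when the reserve reaches a level $b$ and then pay down to a level $a$. In each model a transform of the value function is linear below $b$, and the problem reduces to maximizing its slope.

The length of an approval process is seldom known in advance. We therefore ask whether the reduction to two numbers, or to any fixed number of thresholds, survives when the delay is random. It does not, even for Brownian motion with drift. Let $x^*$ be the barrier of the problem with no cost and no delay. Under Assumption 2.1 we prove the following.

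- Let $S$ consist of $n$ disjoint nondegenerate compact intervals followed by a half-line, with all endpoints in $(0,x^*)$. For every small enough fixed cost, there is a delay density whose optimal announcement region is exactly $S$. It is a linear combination of $2n+3$ exponentials (Proposition 4.3(i)).
- For small $\varepsilon$ and a cost at most a small multiple of $\varepsilon$, this density is within relative distance $\varepsilon$ of an exponential one. From each initial reserve, every strategy with at most $n$ bands loses at least a constant times $\varepsilon$ (Proposition 4.3(ii)). No density that close to the exponential forces a loss of larger order (Remark 4.1).
- If the hazard rate of the delay is bounded and nonincreasing, the threshold solution does extend, for every positive cost. It is then optimal among all strategies for initial reserves up to its threshold (Proposition 5.1).

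The first two results are perturbative, and we make no claim about constant delays.

Without delay, the problem with a fixed cost is solved in [11] for Brownian motion and in [18, 3] for more general diffusions. Impulse control with a constant delay is studied in [4, 7, 17] and, with the action chosen at execution, in [9]. The closest work on random delays that we know is that of Lempa [13, 14], who treats a single stopping decision with an exponential or phase-type delay. Albrecher, Bäuerle and Thonhauser [1] let dividends be paid at exogenous renewal times, and show that a barrier is optimal for Brownian motion observed at Poisson times. That solution is the starting point of our construction.

Band strategies are familiar in models with jumps [1, 2], and the claim distributions that exclude them are studied in [15, 16]. Those bands describe how much is paid. In our examples the reserve has continuous paths, the payment rule has one level, and the bands describe when to announce. As far as we know, it has not been shown before that the law of a delay can produce such bands.

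Our method is to prescribe the solution and solve for the delay law. With an exponential delay and no cost, a firm with a low reserve is indifferent between announcing and waiting. A small change in the law breaks this tie. To first order, its effect is an arbitrary combination of the increasing solutions of $(\mathcal A-\alpha-s)y=0$, where $\mathcal A$ is the generator, $\alpha$ is the discount rate and $s$ varies. Smooth fit at the prescribed endpoints imposes linear conditions on this combination. The classical zero-counting argument for Chebyshev systems [12] then supplies the required inequalities, and a contraction makes the solution exact.

Section 2 sets up the model, and Section 3 gives a formula for the loss of a strategy. Section 4 contains the construction and the lower bound. Section 5 treats decreasing hazard rates. In Section 6 we check our assumptions for the models of [5].

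## 2. Statement of the Problem

Let $W$ be a standard Brownian motion. In the absence of dividends the reserve follows
$$dX^0_t=\mu(X^0_t)\,dt+\sigma(X^0_t)\,dW_t,\qquad X^0_0=x>0,$$
and it is absorbed at $0$. We write $\mathfrak s$ for its scale density and $m$ for its speed measure, so that
$$\mathcal Ay=\tfrac12\sigma^2y''+\mu y'=\frac{d}{dm}\Big(\frac{y'}{\mathfrak s}\Big).$$
The discount rate is $\alpha>0$, the fixed cost is $\lambda\ge0$, and the penalty at ruin is $P\ge0$. The following is in force throughout.

**Assumption 2.1.**

(a) $\mu(x)=\mu_0-\rho x$, where $\kappa\triangleq\alpha+\rho>0$ and $\mu_0+\alpha P>0$.

(b) $\sigma$ is positive and locally Lipschitz on $(0,\infty)$, and $\sigma(x)/(1+x)$ is bounded.

(c) The boundary $0$ is regular: $\int_0^1\mathfrak s(x)\,dx<\infty$ and $m((0,1))<\infty$.

The delays $\Delta_1,\Delta_2,\dots$ are independent of each other and of $W$, with a common density $p$. Let $\mathbb F^i$ be the augmented filtration generated by $W$ and $\Delta_1,\dots,\Delta_i$. An admissible strategy $\nu$ consists of announcement times $T_i$ and amounts $\xi_i$. The payment times are $U_i\triangleq T_i+\Delta_i$, and $U_0\triangleq0$. We require that

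- $T_i$ is an $\mathbb F^{i-1}$-stopping time with values in $[U_{i-1},\infty]$;
- $\xi_i$ is $\mathcal F^i_{U_i}$-measurable and $0\le\xi_i\le X_{U_i-}$.

Thus the firm does not know the length of a delay when it announces. The controlled reserve $X$ has the dynamics of $X^0$ between payments, satisfies $X_{U_i}=X_{U_i-}-\xi_i$, and is absorbed at its first zero $\tau_0$. The performance and value functions are
$$J^\nu(x)\triangleq\mathbb E^x\Big[\sum_{i:\,X_{U_i-}>0}e^{-\alpha U_i}(\xi_i-\lambda)-Pe^{-\alpha\tau_0}\Big],\qquad v(x)\triangleq\sup_\nu J^\nu(x).$$
The formulas of [5] reset the reserve to $a$ even when it has fallen below $a$ during the delay. We do not allow such negative dividends.

For a closed subset $S$ of $(0,\infty)$ and $a\ge0$, let $\nu(S,a)$ be the strategy
$$T_i=\inf\{t\ge U_{i-1}:X_t\in S\},\qquad \xi_i=(X_{U_i-}-a)^+.\tag{2.1}$$
The *threshold strategy* $(a,b)$ is $\nu([b,\infty),a)$. A strategy has *at most $n$ bands* if its announcement times are as in (2.1) for a closed set that is a union of at most $n$ intervals. Its payments may be any admissible ones.

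## 3. Characterization of the Value Function

In this section we remove the penalty by a transformation and split the loss of a strategy into three parts. The letters $c$ and $C$ denote positive constants that may change from line to line. Discounted terms vanish at infinite times, and time integrals stop at ruin.

### 3.1. Resolvents

Put $L\triangleq\mathcal A-\alpha$ and, for $s\ge0$,
$$Q_tf(x)\triangleq\mathbb E^x[e^{-\alpha t}f(X^0_t);\,t<\tau_0],\qquad R_s\triangleq\int_0^\infty e^{-st}Q_t\,dt,\qquad \mathcal K\triangleq\int_0^\infty p(t)Q_t\,dt.$$
Let $\psi_s$ and $\varphi_s$ be the increasing and decreasing fundamental solutions of $(L-s)y=0$, normalized by
$$\psi_s(0)=0,\qquad \varphi_s(0)=1,\qquad \psi_s'\varphi_s-\psi_s\varphi_s'=\mathfrak s.$$
We write $\psi=\psi_0$ and $\varphi=\varphi_0$, and $\tau_y$ for the hitting time of $y$.

We use the following standard facts [6, Chapter II]. The expectation $\mathbb E^xe^{-(\alpha+s)\tau_y}$ equals $\psi_s(x)/\psi_s(y)$ for $x\le y$ and $\varphi_s(x)/\varphi_s(y)$ for $x\ge y$. Moreover,
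$$R_sf(x)=\varphi_s(x)\int_0^x\psi_sf\,dm+\psi_s(x)\int_x^\infty\varphi_sf\,dm.\tag{3.1}$$

Define
$$\omega(x)\triangleq x+1+2|\mu_0|/\alpha,\qquad \gamma\triangleq\min(\kappa,\alpha/2),\qquad \|f\|\triangleq\sup_{x>0}|f(x)|/\omega(x).$$
Then $L\omega\le-\gamma\omega$, and
$$Q_t\omega\le e^{-\gamma t}\omega,\qquad \|R_sf\|\le\frac{\|f\|}{s+\gamma},\qquad |R_sf|\le C_s\|f\|\,\psi_s.\tag{3.2}$$
The last bound follows from (3.1) with $C_s=\int_0^\infty\varphi_s\omega\,dm$. This is finite by Assumption 2.1(c) and because $R_s\omega<\infty$.

Since $\sigma/\omega$ is bounded, $L\omega^k\le0$ for some $k>1$. Optional stopping at $\tau_y$ gives $\psi(y)\ge c\,\omega(y)^k$ for $y\ge1$. Hence
$$\omega(y)/\psi(y)\to0\qquad\text{as }y\to\infty.\tag{3.3}$$

Let $\mathcal B$ be the Banach space of continuous functions on $[0,\infty)$ that vanish at $0$ and have finite norm. Let $\mathcal D$ consist of those $y\in\mathcal B$ that are $C^1$ on $(0,\infty)$, are $C^2$ off a finite set, and satisfy $\|Ly\|<\infty$. Apply Itô's formula up to the exit time of $(1/j,j)$ and let $j\to\infty$, using (3.3). For $y\in\mathcal D$ and any stopping time $\tau$, this gives
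$$y(x)-\mathbb E^x[e^{-(\alpha+s)\tau}y(X^0_\tau)]=\mathbb E^x\int_0^\tau e^{-(\alpha+s)t}(s-L)y(X^0_t)\,dt.\tag{3.4}$$
In particular $y=R_s(s-L)y$. Conversely, if $f$ is continuous off a finite set and $\|f\|<\infty$, then (3.1) shows that $R_sf\in\mathcal D$ and $(s-L)R_sf=f$ off that set.

### 3.2. The Penalty and the Frictionless Barrier

Define
$$q(x)\triangleq x+P(\varphi(x)-1),\qquad \pi(x)\triangleq Lq(x)=\mu_0+\alpha P-\kappa x.$$
The process $e^{-\alpha(t\wedge\tau_0)}\varphi(X_{t\wedge\tau_0})$ is a bounded martingale between payments, and it converges to $e^{-\alpha\tau_0}$. Adding up its jumps, we obtain
$$I^\nu(x)\triangleq J^\nu(x)+P\varphi(x)=\mathbb E^x\sum_{i:\,X_{U_i-}>0}e^{-\alpha U_i}\big(q(X_{U_i-})-q(X_{U_i})-\lambda\big).\tag{3.5}$$
It is therefore enough to maximize $I^\nu$. The series here and below converge absolutely. Indeed, $\omega$ is increasing, so (3.2) and induction give
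$$\mathbb E^x[e^{-\alpha T_{i+1}}\omega(X_{T_{i+1}});X_{T_{i+1}}>0]\le\mathbb E^x[e^{-\alpha U_i}\omega(X_{U_i-});X_{U_i-}>0]\le\big(\mathbb Ee^{-\gamma\Delta_1}\big)^i\omega(x).\tag{3.6}$$

Next, put
$$\theta\triangleq q'/\psi',\qquad \Gamma\triangleq\pi-\alpha(\theta\psi-q)=\tfrac12\sigma^2\psi'\theta'.$$

**Lemma 3.1.** *There is $x^*\in(0,\infty)$ such that $\Gamma>0$ on $(0,x^*)$ and $\Gamma<0$ on $(x^*,\infty)$. Thus $\theta$ increases strictly up to $x^*$ and decreases strictly afterwards. Also $\theta(x^*)>0$.*

*Proof.* We have $\Gamma'=-\kappa-\alpha\theta'\psi$, which equals $-\kappa$ at every zero of $\Gamma$. So $\Gamma$ has at most one zero, where it passes from positive to negative.

Since $\varphi'<0$, we have $\theta\psi\le\psi/\psi'$. Since $\log\psi(0+)=-\infty$, we have $\liminf_{x\downarrow0}\psi/\psi'=0$. Hence $\limsup_{x\downarrow0}\Gamma\ge\pi(0)>0$.

If $\Gamma>0$ on $(0,x]$, then $\theta(x)\psi(x)-q(x)=\int_0^x\psi'(y)(\theta(x)-\theta(y))\,dy\ge0$, and so $\pi(x)\ge\Gamma(x)>0$. This is impossible for large $x$, so the zero exists. Finally, $q(x)\to\infty$, so $\theta$ is positive somewhere. ∎

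We call $x^*$ the *frictionless barrier*. For $P=0$ it is the minimizer of $\psi'$, which is the classical optimal barrier without cost or delay [19].

### 3.3. The Loss of a Strategy

For $V\in\mathcal B$ we write
$$u\triangleq V-q,\qquad \bar u(x)\triangleq\max_{0\le y\le x}u(y),\qquad MV\triangleq q+\bar u,\qquad h\triangleq\mathcal K(MV-\lambda).$$
If $V$ is the continuation value, then $h$ is the value of announcing at once. Note that $MV\ge V$ and $\|MV-M\tilde V\|\le\|V-\tilde V\|$.

**Lemma 3.2.** *For $V\in\mathcal B$ and every admissible $\nu$,*
$$V(x)-I^\nu(x)=\sum_{i\ge1}(A_i+B_i+D_i),\tag{3.7}$$
*where*
$$\begin{aligned}
A_i&\triangleq\mathbb E^x\big[e^{-\alpha U_{i-1}}V(X_{U_{i-1}})-e^{-\alpha T_i}V(X_{T_i})\big],\\
B_i&\triangleq\mathbb E^x\big[e^{-\alpha T_i}(V-h)(X_{T_i})\big],\\
D_i&\triangleq\mathbb E^x\big[e^{-\alpha U_i}\big(\bar u(X_{U_i-})-u(X_{U_i})\big)\big]\ge0.
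\end{aligned}$$
*If $V\in\mathcal D$, then $A_i=\mathbb E^x\int_{U_{i-1}}^{T_i}e^{-\alpha t}(-LV)(X_t)\,dt$.*

*Proof.* By the strong Markov property and the independence of $\Delta_i$,
$$\mathbb E^x[e^{-\alpha T_i}h(X_{T_i})]=\mathbb E^x[e^{-\alpha U_i}(q+\bar u-\lambda)(X_{U_i-});\,X_{U_i-}>0].$$
Hence $A_i+B_i+D_i$ equals $\mathbb E^x[e^{-\alpha U_{i-1}}V(X_{U_{i-1}})-e^{-\alpha U_i}V(X_{U_i})]$ minus the $i$th term of (3.5). Sum over $i$ and use (3.6). The last assertion is (3.4). ∎

The three terms measure the cost of waiting, of announcing and of paying in the wrong place.

## 4. A Delay Law with a Prescribed Announcement Region

### 4.1. Increasing and Decreasing Solutions of $(L-s)y=0$

**Lemma 4.1.** *A nontrivial linear combination of $l$ functions $\psi_s$ with distinct $s$ has at most $l-1$ zeros in $(0,\infty)$.*

*Proof.* We use induction, the case $l=1$ being clear. Suppose that $y=\sum_{j=1}^ld_j\psi_{s_j}$, with all $d_j\neq0$, has $l$ zeros. By Rolle's theorem applied to $y/\psi_{s_1}$, the function
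$$\mathcal W=(y'\psi_{s_1}-y\psi_{s_1}')/\mathfrak s$$
has $l-1$ zeros in $(0,\infty)$. Each $\psi_s'/\mathfrak s$ is positive and increasing, hence bounded near $0$. Therefore $\mathcal W(0+)=0$ as well. It follows that
$$\frac{d\mathcal W}{dm}=\psi_{s_1}\sum_{j=2}^ld_j(s_j-s_1)\psi_{s_j}$$
has $l-1$ zeros, contrary to the induction hypothesis. ∎

**Lemma 4.2.** *For $r>0$ we have $\varphi_r''>0$. For each $y>0$, the positive number*
$$\Lambda_r(y)\triangleq\frac{\kappa}{\kappa+r}\cdot\frac{\sigma^2(y)\varphi_r''(y)}{2|\varphi_r'(y)|}=\frac{\kappa}{\kappa+r}\Big(\mu(y)+(\alpha+r)\frac{\varphi_r(y)}{|\varphi_r'(y)|}\Big)$$
*tends to $0$ as $r\to\infty$.*

*Proof.* The function $\frac12\sigma^2\varphi_r''=(\alpha+r)\varphi_r-\mu\varphi_r'$ has derivative $(\kappa+r)\varphi_r'<0$ at each of its zeros. If it were nonpositive at some point, $\varphi_r$ would be concave and strictly decreasing from there on. This contradicts $\varphi_r>0$.

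By convexity, for every $\delta>0$,
$$\frac{|\varphi_r'(y)|}{\varphi_r(y)}\ge\frac{1-\mathbb E^{y+\delta}e^{-(\alpha+r)\tau_y}}{\delta}\longrightarrow\frac1\delta\qquad\text{as }r\to\infty.$$
Hence $\varphi_r(y)/|\varphi_r'(y)|\to0$, which proves the second claim. ∎

### 4.2. A Construction of the Delay Law

Fix $n\ge1$, put $N\triangleq2n+1$, and choose any points
$$0<x_1<x_2<\dots<x_N\triangleq b<x^*.$$
The prescribed region is
$$S\triangleq[x_1,x_2]\cup\dots\cup[x_{2n-1},x_{2n}]\cup[b,\infty).$$
Its complement $G$ in $(0,\infty)$ is the union of the gaps $G_0\triangleq(0,x_1)$ and $G_i\triangleq(x_{2i},x_{2i+1})$, $1\le i\le n$. Our main result is the following.

**Proposition 4.3.** *Let Assumption 2.1 hold. Let $r$ be sufficiently large, and let $s_0,\dots,s_N>r$ be distinct. There are $\varepsilon_0,\eta>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every cost $\lambda\in[0,\eta\varepsilon]$, there is a probability density*
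$$p(t)=re^{-rt}+\varepsilon\sum_{j=0}^Nk_j\big(s_je^{-s_jt}-re^{-rt}\big),\qquad \sup_{t\ge0}\Big|\frac{p(t)}{re^{-rt}}-1\Big|\le\varepsilon,\tag{4.1}$$
*for which the following hold.*

*(i) For some $a\in(b,x^*)$, the strategy $\nu(S,a)$ is optimal from every initial reserve. Announcing at once is optimal from $x$ if and only if $x\in S$.*

*(ii) For every $x>0$ there is $c(x)>0$, independent of $\varepsilon$ and $\lambda$, such that every strategy $\nu$ with at most $n$ bands satisfies*
$$J^\nu(x)\le v(x)-c(x)\,\varepsilon.$$

We construct $p$ in three stages and then prove the proposition. Constants may depend on the model, $S$, $r$ and the $s_j$, but not on $\varepsilon$ or $\lambda$.

**First stage.** We solve the problem with an exponential delay and no cost. For Brownian motion this is the solution with Poisson payment dates in [1].

**Lemma 4.4.** *For all large $r$ there are $a_0\in(b,x^*)$ and $V_0=q+u_0\in\mathcal D$ with the following properties.*

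*(a) The function $u_0$ increases strictly on $[0,a_0]$ and decreases strictly on $[a_0,\infty)$. For each $a_1>a_0$ there is $c>0$ with $u_0(a_0)-u_0\ge c\,\omega$ on $[a_1,\infty)$.*

*(b) $\pi(a_0)>\alpha u_0(a_0)$.*

*(c) $-LV_0=r(MV_0-V_0)$, and hence $V_0=rR_rMV_0$.*

*(d) For $s>r$, the function $MV_0-sR_sMV_0$ is a nonzero multiple of $\psi_s$ on $(0,a_0]$.*

*Proof.* For large $r$, Lemmas 3.1 and 4.2 give $\Gamma(b)>\Lambda_r(b)$, whereas $\Gamma(x^*)=0<\Lambda_r(x^*)$. Choose $a_0\in(b,x^*)$ with $\Gamma(a_0)=\Lambda_r(a_0)$, and set
$$u_0(x)\triangleq\begin{cases}\theta(a_0)\psi(x)-q(x),&x\le a_0,\\[2pt] u_0(a_0)-\dfrac{\kappa}{\kappa+r}\Big(x-a_0-\dfrac{\varphi_r(x)-\varphi_r(a_0)}{\varphi_r'(a_0)}\Big),&x>a_0.\end{cases}$$
Both one-sided derivatives vanish at $a_0$. Part (a) follows because $\theta$ increases on $(0,a_0]$ and $\varphi_r$ is bounded and strictly convex. Part (b) says that $\Gamma(a_0)>0$.

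On $(0,a_0)$ both sides of (c) vanish. On $(a_0,\infty)$,
$$LV_0+r(MV_0-V_0)=(L-r)u_0+\pi+ru_0(a_0).$$
The right side is affine with slope $\kappa-\kappa=0$. Its limit at $a_0$ is $\Gamma(a_0)-\Lambda_r(a_0)=0$. This proves (c).

For (d), put $d=MV_0-V_0$. By (c), $V_0=R_s(sV_0+rd)$, so
$$sR_sMV_0-V_0=(s-r)R_sd.$$
The function $d$ vanishes on $(0,a_0]$ and is positive beyond $a_0$. By (3.1), $R_sd$ is a positive multiple of $\psi_s$ on $(0,a_0]$. ∎

**Second stage.** We find the direction in which to change the exponential law. Call a continuous function $f$ of finite norm *balanced* if
$$\int_{G_i}f\psi_r\,dm=0\quad(0\le i\le n),\qquad\int_{G_i}f\varphi_r\,dm=0\quad(1\le i\le n).$$
We write these $N$ conditions as $\ell_1(f)=\dots=\ell_N(f)=0$, and we define
$$Z_f\triangleq-R_r(1_Gf).$$
If $f$ is balanced, (3.1) shows that $R_r(1_{G_i}f)$ vanishes outside $G_i$. Thus
$$Z_f=0\ \text{on }S,\qquad Z_f(x_i)=Z_f'(x_i)=0\ \ (1\le i\le N),\qquad (L-r)Z_f=f\ \text{on }G.\tag{4.2}$$
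Finally, put
$$\Phi_j^0\triangleq(s_j-r)(MV_0-s_jR_{s_j}MV_0),\qquad 0\le j\le N.$$

**Lemma 4.5.** *The matrix $(\ell_i(\Phi_j^0))_{1\le i,j\le N}$ is invertible. There is a balanced function $f_0=\sum_{j=0}^Nk_j^0\Phi_j^0$, with $\sum_j|k_j^0|s_j=r/2$, such that*
$$f_0>0\ \text{on }S\cap(0,a_0],\qquad Z_{f_0}>0\ \text{on }G.$$
*Moreover, $|Z_f|\le C\|f\|Z_{f_0}$ for every balanced $f$.*

*Proof.* Let $f$ be balanced, with finitely many zeros in $G$. Orthogonality to $\psi_r$ forces a sign change in every gap. Suppose that for some $i\ge1$ the only sign change in $G_i$ is at $z$. Since $\psi_r/\varphi_r$ is strictly increasing, the product of $f$ and $\varphi_r(z)\psi_r-\psi_r(z)\varphi_r$ has constant sign on $G_i$. Its integral is then nonzero, a contradiction. So $f$ changes sign at least once in $G_0$ and at least twice in each other gap, which makes $N$ changes in all.

By Lemma 4.4(d), $\Phi_j^0$ is a nonzero multiple of $\psi_{s_j}$ on $(0,a_0]\supset G$. By Lemma 4.1, no nontrivial combination of $\Phi_1^0,\dots,\Phi_N^0$ has $N$ zeros there. This proves invertibility.

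There is therefore a nontrivial balanced combination $f_0$ of $\Phi_0^0,\dots,\Phi_N^0$. It has at most $N$ zeros in $(0,a_0]$, so the $N$ forced sign changes are all of its zeros there. Scale it so that $\sum_j|k_j^0|s_j=r/2$ and $f_0<0$ near $0$. Its signs are then $(-,+)$ on $G_0$ and $(+,-,+)$ on the other gaps, and it is positive on $S\cap(0,a_0]$.

Let $x$ lie in a gap with endpoint $x_i$. By (4.2) and variation of constants,
$$Z_{f_0}(x)=\int_{x_i}^x\big(\psi_r(x)\varphi_r(y)-\varphi_r(x)\psi_r(y)\big)f_0(y)\,m(dy).$$
This is positive as $x$ moves into the gap, up to and including the nearest zero of $f_0$. On the rest of the gap, $(r-L)Z_{f_0}>0$ and the boundary values are nonnegative. So $Z_{f_0}>0$ there too, by (3.4). If $z$ is the zero of $f_0$ in $G_0$, the same formula gives $Z_{f_0}\ge Z_{f_0}(z)\psi_r/\psi_r(z)$ on $(0,z]$.

It remains to compare $Z_f$ with $Z_{f_0}$. On compact subsets of $G$ the comparison follows from (3.2) and positivity. Near $0$ it follows from $|Z_f|\le C\|f\|\psi_r$ and the lower bound just proved. Near $x_i$, (3.1) and (4.2) bound $|Z_f''|$ by $C\|f\|$, so $|Z_f(x)|\le C\|f\|(x-x_i)^2$. On the other hand, $Z_{f_0}''$ tends to $2f_0(x_i)/\sigma^2(x_i)>0$ from inside the gap. Hence $Z_{f_0}(x)\ge c(x-x_i)^2$ there. ∎

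**Third stage.** We determine the value function and the coefficients together. Let $\varepsilon,\eta\le1$ and $\lambda\le\eta\varepsilon$. For $V\in\mathcal B$ put
$$\Phi_j(V)\triangleq(s_j-r)\big(MV-\lambda-s_jR_{s_j}(MV-\lambda)\big).$$
These maps are Lipschitz, and $\|\Phi_j(V)-\Phi_j^0\|\le C(\|V-V_0\|+\eta)$.

Hence there is a fixed closed ball around $V_0$ on which, for small $\eta$, the matrix $(\ell_i(\Phi_j(V)))_{1\le i,j\le N}$ has a uniformly bounded inverse. For $V$ in this ball, let $k_0(V)\triangleq k_0^0$. Let $k_1(V),\dots,k_N(V)$ be the unique numbers for which
$$f(V)\triangleq-\frac{r\lambda}{\varepsilon}+\sum_{j=0}^Nk_j(V)\Phi_j(V)$$
is balanced. The map $V\mapsto f(V)$ is bounded and Lipschitz on the ball, uniformly in $\varepsilon$ and $\lambda$, and
$$\|f(V)-f_0\|+\max_j|k_j(V)-k_j^0|\le C(\|V-V_0\|+\eta).$$

Now consider
$$\mathcal TV\triangleq R_r\big(rMV+\varepsilon1_Sf(V)\big).$$
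By (3.2) and Lemma 4.4(c),
$$\|\mathcal TV-V_0\|\le\frac{r\|V-V_0\|+C\varepsilon}{r+\gamma},\qquad\|\mathcal TV-\mathcal T\tilde V\|\le\frac{r+C\varepsilon}{r+\gamma}\|V-\tilde V\|.$$
For small $\varepsilon$, the map $\mathcal T$ is a contraction of the ball into itself. From now on $V$ is its fixed point, $f\triangleq f(V)$ and $k_j\triangleq k_j(V)$. Then $V\in\mathcal D$ and
$$\|V-V_0\|\le C\varepsilon,\qquad\|f-f_0\|+\max_j|k_j-k_j^0|\le C(\varepsilon+\eta).\tag{4.3}$$
We define $p$ by the formula in (4.1) with these coefficients.

**Proof of Proposition 4.3.** We decrease $\varepsilon_0\le1/2$ and $\eta$ finitely many times in what follows. By (4.3) we may assume that $\sum_j|k_j|s_j\le r$. Since $s_j>r$, this gives the bound in (4.1). So $p$ is positive, and its integral is $1$.

*Step 1: the value of announcing.* The resolvent identity gives
$$sR_s-rR_r=(s-r)R_r(\mathrm{Id}-sR_s).$$
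Since $\mathcal K=rR_r+\varepsilon\sum_jk_j(s_jR_{s_j}-rR_r)$, it follows that
$$h=\mathcal K(MV-\lambda)=R_r(rMV+\varepsilon f).$$
Subtracting this from $V=\mathcal TV$, we get $V-h=\varepsilon Z_f$. Apply the last assertion of Lemma 4.5 to $f-f_0$ and use (4.3). For small $\varepsilon$ and $\eta$ we obtain
$$V=h\ \text{on }S,\qquad V-h\ge\tfrac12\varepsilon Z_{f_0}>0\ \text{on }G.\tag{4.4}$$

*Step 2: the cost of waiting.* The fixed point equation gives
$$w\triangleq-LV=r(MV-V)+\varepsilon1_Sf.$$
Fix $a_1\in(a_0,x^*)$ so close to $a_0$ that $f_0>0$ on the compact set $S\cap(0,a_1]$ and $\pi(a_1)>\alpha u_0(a_0)$. By (4.3), $f\ge c$ on $S\cap(0,a_1]$. On $[a_1,\infty)$, Lemma 4.4(a) and (4.3) give $MV-V\ge c\,\omega$, while $\varepsilon|f|\le C\varepsilon\omega$. Since $MV\ge V$ everywhere,
$$w\ge c\,\varepsilon1_S.\tag{4.5}$$

*Step 3: the payment level.* The function $\pi$ is decreasing and $u_0\le u_0(a_0)$. Hence, for small $\varepsilon$, we have $\alpha u<\pi$ on $(0,a_1]$. On this interval, off a finite set,
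$$\mathcal Au=\alpha u-\pi-w<0.$$
So $u'/\mathfrak s$ is strictly decreasing there.

Fix $b'\in(b,a_0)$. By Lemma 4.4(a) and (4.3), $u(b')<u(a_0)$ and $u<u(a_0)$ on $[a_1,\infty)$. Therefore $u$ has a unique global maximizer $a\in(b',a_1)$, and it increases strictly on $[0,a]$. It follows that $\bar u(y)=u(y\wedge a)$. In particular $MV=V$ on $[0,a]\supset G$, so
$$w=0\quad\text{on }G.\tag{4.6}$$

*Step 4: proof of (i).* By (4.4) and (4.5), every term in (3.7) is nonnegative. For $\nu(S,a)$ every term vanishes: $A_i=0$ by (4.6), $B_i=0$ by (4.4), and $D_i=0$ by Step 3. So $\nu(S,a)$ is optimal and $v=V-P\varphi$. This strategy announces at once from every $x\in S$. From $x\in G$, any strategy that announces at once loses at least $B_1=(V-h)(x)>0$.

*Step 5: proof of (ii).* Let $\nu$ announce on a set $S'$ that is a union of at most $n$ intervals. Consider the $n+1$ intervals
$$(x_1,x_2),\ \dots,\ (x_{2n-1},x_{2n}),\ (b,b').$$
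If $S'$ misses one of them, call that interval $\mathcal I$. Otherwise some component of $S'$ meets two of them and so contains a gap $G_i$ with $i\ge1$. In that case let $\mathcal I=G_i$. There are finitely many possibilities for $\mathcal I$, so the constants below do not depend on $\nu$.

Let $\mathcal I_1\subset\mathcal I_2$ be the closed intervals concentric with $\mathcal I$ that have one third and two thirds of its length. On the event $\{X_{U_1-}\in\mathcal I_1\}$, one of three things happens.

- The payment moves the reserve out of $\mathcal I_2$. Then, by Lemma 4.4(a) and (4.3),
$$\bar u(X_{U_1-})-u(X_{U_1})\ge u(\min\mathcal I_1)-u(\min\mathcal I_2)\ge c.$$
- $X_{U_1}\in\mathcal I_2$ and $\mathcal I\subset S\setminus S'$. Then the firm waits at least until the reserve leaves $\mathcal I$. By (4.5), the conditional expectation of $\int_{U_1}^{T_2}e^{-\alpha(t-U_1)}w(X_t)\,dt$ is at least $c\varepsilon$.
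- $X_{U_1}\in\mathcal I_2$ and $\mathcal I\subset S'\cap G$. Then $T_2=U_1$, and $(V-h)(X_{T_2})\ge c\varepsilon$ by (4.4).

Combining the three cases,
$$D_1+A_2+B_2\ge c\varepsilon\,\mathbb E^x[e^{-\alpha U_1};X_{U_1-}\in\mathcal I_1]=c\varepsilon\,\mathbb E^x[e^{-\alpha T_1}\mathcal K1_{\mathcal I_1}(X_{T_1})].$$

Let $\tau$ be the exit time of $X^0$ from $(x/2,x+x^*)$. By (4.1), $\mathcal K1_{\mathcal I_1}\ge\frac r2R_r1_{\mathcal I_1}$, and the right side is bounded away from zero on that interval. Bounding $A_1$ by (4.5), we get, with $c$ now depending on $x$,
$$\begin{aligned}
v(x)-J^\nu(x)&\ge c\varepsilon\Big(\mathbb E^x\int_0^{T_1\wedge\tau}e^{-\alpha t}1_S(X^0_t)\,dt+\frac1\alpha\mathbb E^x[e^{-\alpha T_1};T_1<\tau]\Big)\\
&\ge c\varepsilon\,\mathbb E^x\int_0^\tau e^{-\alpha t}1_S(X^0_t)\,dt.
\end{aligned}$$
The last expectation is positive and does not depend on $\nu$, $\varepsilon$ or $\lambda$. ∎

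### 4.3. Can the Lower Bound Be Improved?

**Remark 4.1.** The order $\varepsilon$ in (ii) is the largest possible. Let $p$ be any density with $\int_0^\infty|p(t)-re^{-rt}|\,dt\le\varepsilon$, where $\varepsilon$ is small, and let $\lambda\le\varepsilon$. Apply Lemma 3.2 to $V_0$. By Lemma 4.4(c), $\|V_0-h\|\le C\varepsilon$. So (3.6) gives $\sum_i|B_i|\le C\varepsilon\omega(x)$ for every strategy. The terms $A_i$ and $D_i$ are nonnegative, and they vanish for the threshold strategy $(a_0,a_0)$. That strategy therefore loses at most $2C\varepsilon\omega(x)$.

**Remark 4.2.** The lower bound does not depend on the exact form of (4.1). Fix $x$, $\varepsilon$ and $\lambda$, keep the function $V$, and replace $p$ by a density at small $L^1$ distance $\delta$. Then $h$ changes by $O(\delta)$ in norm, which contributes $O(\delta)$ to (3.7), uniformly in $\nu$. Also $\mathcal K1_{\mathcal I_1}$ changes by at most $\delta$. So $\nu(S,a)$ still beats every strategy with at most $n$ bands by at least $c\varepsilon-C\delta$. Thus $n$ bands are insufficient on an $L^1$-open set of densities, which includes densities of bounded delays.

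## 5. Delays with a Decreasing Hazard Rate

In Proposition 4.3 the firm announces while its reserve is still below the payment level $a$. We now show that this is unnecessary if a pending request only becomes less likely to be decided as it ages. Put $\bar F(t)\triangleq\int_t^\infty p(s)\,ds$.

**Proposition 5.1.** *Let Assumption 2.1 hold, let $\lambda>0$, and suppose that the hazard rate $p/\bar F$ is bounded and nonincreasing. There are $\beta>0$, $b>0$ and $a\in[0,b]$ such that the threshold strategy $(a,b)$ is optimal among all admissible strategies for every $x\le b$, and*
$$v=\beta\psi-P\varphi\quad\text{on }[0,b].$$

In the coordinates of [8] used in [5], this says that $v/\varphi$ is a linear function of $\psi/\varphi$ below the threshold, with slope $\beta$. The proof rests on the following lemma.

**Lemma 5.2.** *Let $\bar F$ be positive and log-convex, and let $a>0$. Let $\zeta$ have finite norm, vanish on $(0,a]$, and be decreasing and eventually negative on $(a,\infty)$. Then*
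$$\Psi(t)\triangleq\int_0^\infty\bar F(t+s)\,Q_s\zeta(a)\,ds$$
*satisfies $\Psi(t)\le\Psi(0)^+$ for all $t\ge0$.*

*Proof.* The claim is trivial if $\zeta\le0$. Otherwise there is $y_0>a$ such that $\zeta\ge0$ on $(a,y_0)$ and $\zeta\le0$ on $(y_0,\infty)$.

The operator $Q_s$ has a positive, continuous, symmetric density $Q_s(x,y)$ with respect to $m$ [10, §4.11]. For $y>a$ put
$$H_y(t)\triangleq\int_0^\infty\bar F(t+s)Q_s(y,a)\,ds.$$
This function is finite, positive and nonincreasing. By Hölder's inequality it is log-convex.

For $a<z<y$, a path from $y$ to $a$ passes through $z$. The strong Markov property gives
$$\frac{H_y(t)}{H_z(t)}=\mathbb E^y\Big[e^{-\alpha\tau_z}\frac{H_z(t+\tau_z)}{H_z(t)}\Big].$$
The right side is nondecreasing in $t$, by the log-convexity of $H_z$. So for fixed $t$, the ratio $\varrho(y)\triangleq H_y(t)/H_y(0)\in(0,1]$ is nondecreasing in $y$. Hence $\zeta(y)(\varrho(y)-\varrho(y_0))\le0$, and
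$$\Psi(t)=\int_a^\infty\zeta(y)\varrho(y)H_y(0)\,m(dy)\le\varrho(y_0)\Psi(0)\le\Psi(0)^+.\qquad∎$$

**Proof of Proposition 5.1.** The hypothesis implies that $\bar F$ is positive and log-convex, and that $p$ is bounded and nonincreasing. We also note that $\mathcal K1/\psi$ is positive and nonincreasing. Indeed, survival until $\tau_y+\Delta_1$ implies survival until $\Delta_1$, so $\mathcal K1(x)\ge\mathcal K1(y)\psi(x)/\psi(y)$ for $x<y$.

*Step 1: the slope.* Let $\beta^*\triangleq\theta(x^*)$. For $\beta\in[0,\beta^*]$ define
$$g_\beta(x)\triangleq q(x)+\max_{0\le y\le x\wedge x^*}(\beta\psi-q)(y),\qquad\Xi(\beta)\triangleq\sup_{x>0}\frac{\mathcal K(g_\beta-\lambda)(x)}{\psi(x)}.$$

Since $q'\le\beta^*\psi'$, we have $g_{\beta^*}\le\beta^*\psi$. Also $\mathcal K\psi\le\psi$. So the ratio defining $\Xi(\beta^*)$ is at most $\beta^*-\lambda\mathcal K1/\psi$, and it tends to $0$ at infinity by (3.3). Hence $\Xi(\beta^*)<\beta^*$.

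Formula (3.4), applied to the identity function $\iota(x)=x$, gives $Q_t\iota(x)\ge xe^{-\kappa t}-|\mu_0|/\kappa$. Since $g_0\ge\iota-P$, it follows that $\Xi(0)>0$.

Finally, $|g_\beta-g_{\tilde\beta}|\le|\beta-\tilde\beta|\psi$, so $\Xi$ is continuous. We may therefore fix $\beta\in(0,\beta^*)$ with $\Xi(\beta)=\beta$. Write $g=g_\beta$ and $h=\mathcal K(g-\lambda)$.

By Lemma 3.1, $\beta\psi-q$ has a unique maximizer $a$ on $[0,x^*]$. It increases up to $a$, and $a<x^*$. With $\hat u\triangleq\beta\psi(a)-q(a)$, we have $g=\beta\psi$ on $[0,a]$ and $g=q+\hat u$ on $[a,\infty)$. Thus $g\in\mathcal D$ and
$$\zeta\triangleq Lg=(\pi-\alpha\hat u)1_{(a,\infty)}.$$

*Step 2: the supremum of $h/\psi$ is attained.* Write $p(t)=p(0+)\mathbb P(\Delta'>t)$ almost everywhere, where $\Delta'$ is a positive random variable, and put $\mathcal K'\triangleq\mathbb EQ_{\Delta'}$. Then
$$h=R_0\chi,\qquad \chi\triangleq p(0+)\big(g-\lambda-\mathcal K'(g-\lambda)\big).$$
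In particular $h$ is continuous.

For $t>0$ we have $Q_t\omega\le R_0\omega/t$, and the right side tends to $0$ at the origin. Dominated convergence gives $\chi(0+)=-p(0+)\lambda<0$. So $\chi<0$ on some interval $(0,y)$, and stopping at $\tau_y$ yields $h(x)/\psi(x)<h(y)/\psi(y)$ for $x<y$. Also $h/\psi\to0$ at infinity. Hence $h/\psi$ attains its supremum $\beta$. Let $b>0$ be its largest maximizer.

*Step 3: $b\ge a$.* Suppose that $b<a$. By (3.4) and Fubini's theorem,
$$\mathcal Kg-g=\int_0^\infty\bar F(s)Q_s\zeta\,ds.$$
Since $\zeta$ vanishes below $a$, the strong Markov property gives $(\mathcal Kg-g)(b)=\mathbb E^b[e^{-\alpha\tau_a}\Psi(\tau_a)]$. Lemma 5.2 and the monotonicity of $\mathcal K1/\psi$ now imply
$$0=\frac{h(b)}{\psi(b)}-\beta\le\frac{\Psi(0)^+-\lambda\mathcal K1(a)}{\psi(a)}.$$
This forces $\Psi(0)>0$. The right side then equals $h(a)/\psi(a)-\beta$. So $a$ is also a maximizer, contrary to the choice of $b$.

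*Step 4: verification.* The function $g-\beta\psi$ vanishes on $[0,a]$, has derivative $\psi'(\theta-\beta)$ beyond $a$, and tends to $-\infty$. By Lemma 3.1, it is positive on an interval $(a,a')$ and negative on $(a',\infty)$.

The ratio $g/\psi$ therefore attains its maximum $\hat\beta$ at some $z\in(a,a')$. When $a=0$, we use here that $q/\psi$ increases on $(0,x^*)$, being an average of $\theta$. At the maximum, $Lg(z)\le0$. Since $Lg$ decreases beyond $a$, we have $Lg\le0$ on $[z,\infty)$.

Let $\hat g$ equal $\hat\beta\psi$ on $[0,z]$ and $g$ on $[z,\infty)$. Then $\hat g\in\mathcal D$, $\hat g\ge g$ and $L\hat g\le0$. By (3.4), $\hat g$ is nonnegative and $\alpha$-excessive. So is
$$V\triangleq\min(\beta\psi,\hat g),$$
which equals $\beta\psi$ on $[0,a']$ and $g$ on $[a',\infty)$.

The function $V-q$ increases on $[0,a]$ and is at most $\hat u$ afterwards. So $MV=g$, and our $h$ is the one in Lemma 3.2. We have $h\le\beta\psi$ and $h\le\mathcal K\hat g\le\hat g$, so $h\le V$. Every term in (3.7) is therefore nonnegative.

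Since $\beta\psi(b)=h(b)\le V(b)$, we have $b\le a'$. Thus $V=\beta\psi$ on $[0,b]$ and $V(b)=h(b)$. Start the threshold strategy $(a,b)$ from $x\le b$. Because $a\le b$, it waits only in $[0,b]$ and announces only at $b$. So $A_i=B_i=0$, and $D_i=0$ by the choice of $a$. Hence it is optimal, and $v=V-P\varphi$ on $[0,b]$. ∎

**Remark 5.1.** The monotonicity of the hazard rate cannot be replaced by its being nearly constant. The density (4.1) has a hazard rate between $r\frac{1-\varepsilon}{1+\varepsilon}$ and $r\frac{1+\varepsilon}{1-\varepsilon}$. Since $s_j>r$, it is also decreasing and convex for small $\varepsilon$. Yet by Proposition 4.3(ii), every threshold strategy is strictly suboptimal from every initial reserve.

## 6. Examples

Assumption 2.1 covers the four models of [5] under the following conditions.

**Brownian motion with drift.** For $dX^0=\mu\,dt+\sigma\,dW$ with $\mu>0$, the assumption holds for every $P\ge0$. When $P=0$,
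$$x^*=\frac{\sigma^2}{\sqrt{\mu^2+2\alpha\sigma^2}}\,\log\frac{\sqrt{\mu^2+2\alpha\sigma^2}+\mu}{\sqrt{\mu^2+2\alpha\sigma^2}-\mu}.$$
The parameters $(\mu,\alpha,\sigma)=(0.3,0.15,\sqrt2)$ of [5, Figure 1] give $x^*\approx1.82$. So for every small enough cost, there is a delay density made of seven exponentials whose optimal announcement region is exactly
$$[0.2,\,0.4]\cup[0.9,\,1]\cup[1.5,\,\infty).$$
Since $r$ may be taken as large as we like, the mean delay can be made arbitrarily short. The permitted range of costs then depends on $r$.

**Ornstein–Uhlenbeck process.** For $dX^0=-\rho X^0dt+dW$ with $\rho>0$, we have $\mu_0=0$. The assumption holds exactly when ruin is penalized, that is, when $P>0$.

**Square-root process.** For $dX^0=(1-2\rho X^0)\,dt+2\sqrt{X^0}\,dW$ with $\rho>0$, the scale and speed densities are both of order $x^{-1/2}$ at $0$. The assumption holds for every $P\ge0$.

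**Geometric Brownian motion.** After shifting the ruin level $d$ to $0$, the drift is $\mu\cdot(x+d)$ and the volatility is $\sigma\cdot(x+d)$. The assumption holds for every $P\ge0$ when $0<\mu<\alpha$.

## 7. Conclusion

Under Assumption 2.1, the threshold solution of [5] extends to random delays with a bounded nonincreasing hazard rate, for positive costs and initial reserves up to the threshold. For general delay laws, no fixed number of thresholds is enough. When the cost is small, a nearly exponential delay can place any finite number of announcement bands at prescribed positions below the frictionless barrier. In these examples, the loss from using fewer bands is of first order in the distance from the exponential law. We have not determined whether several bands can occur above the frictionless barrier or when the cost is large.
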